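\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\OO}{\operatorname{O}}
\newcommand{\OP}{\mathrm{O}_{\mathbb{P}}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\ha}{\widehat{a}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofbegin}{\noindent{\bf Proof.} }
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
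\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large The sharp form of the Kokoszka--Leipus inequality,\\[1mm]
with applications to change detection\\[1mm]
in the Cox--Ingersoll--Ross model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Kokoszka--Leipus inequality bounds the weighted maximum of partial sums
using only the second moments of the summands and of the sums. Pap and Szab\'o
gave a continuous-time version and used it for change detection in the
Cox--Ingersoll--Ross model. We find the best bound that these moments allow, in
closed form and for every weight: it is half the perimeter of the convex hull of
an explicit spiral. We assume that the second moments of the sums are positive
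and, in continuous time, that the moment functions are mildly regular. The bound
yields a necessary and sufficient condition for the strong law to hold for all
processes with the given moments. For the moments of the Cox--Ingersoll--Ross
process, our examples show that no inequality of this kind can improve the
exponent $3/4$ of Pap and Szab\'o. Using the dynamics of the process, we also
show that the remainder in their consistency theorem for a downward change in
the drift intercept has exact order $T^{1/2}$.
\end{abstract}

\section{Introduction}

Let $X$ be a Cox--Ingersoll--Ross (CIR) process,
\begin{equation}\label{CIR}
 \dd X_t=(a-bX_t)\,\dd t+\sigma\sqrt{X_t}\,\dd W_t,\qquad t\geq0,
\end{equation}
with $a,b,\sigma>0$ and a standard Wiener process $W$. \citet{PS} test for a
change in the drift on $[0,T]$ by means of the residual process
\begin{equation}\label{residual}
 \hM_t=X_t-X_0-\int_0^t(\ha-\hb X_u)\,\dd u ,
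\end{equation}
where $\ha$ and $\hb$ are least squares estimators. When $a$ drops at time
$\rho T$, they obtain
\begin{equation}\label{PSrate}
 \sup_{0\leq t\leq T}\hM_t=T\psi+\OP(T^{1-\gamma}),\qquad 0<\gamma<1/4,
\end{equation}
with a constant $\psi>0$, and they show that the maximizer of $\hM$ is within
$\OP(1)$ of the change point (Theorems 5.1 and 6.1; we use the numbering of the
arXiv version).

Both proofs rest on a maximal inequality, their Lemma 8.2, which they single out
as a result in its own right and which is the origin of the number $1/4$. For a
process $Y$ write
\[
 S_t=\int_0^tY_u\,\dd u,\qquad v(t)=\EE(S_t^2),\qquad w(t)=\EE(Y_t^2).
\]
For a deterministic weight $c\geq0$ the inequality reads\footnote{The arXiv
version has $\int_0^\alpha w(t)\,\dd t$ in place of $v(\alpha)$. The example
$Y=c=1$, $\alpha=\vare=2$, $\beta\downarrow2$ shows that $v(\alpha)$ is needed.
The correction does not affect the rates obtained there.}
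\begin{equation}\label{KL}
 \vare^2\PP\Big(\sup_{\alpha\leq t\leq\beta}c(t)|S_t|>\vare\Big)
 \leq c(\alpha)^2v(\alpha)+\int_\alpha^\beta v\,|\dd c^2|
 +2\int_\alpha^\beta c^2\sqrt{vw}\,\dd t .
\end{equation}
This is the continuous-time form of an inequality of \citet{KL98,KL00}. Unlike
the inequality of \citet{HR}, it assumes nothing about the dependence structure.

Bounds of this kind have a longer history as multivariate Chebyshev
inequalities. The sharp bound for two variables is due to \citet{Berge} and
\citet{Lal}. When the whole covariance matrix is known, \citet{OP} characterized
the sharp bound through a matrix equation. The closest results to ours are those
of \citet{BM} and, in continuous time, \citet{Whittle}. Their explicit bounds
use the same information as \eqref{KL}. They are known to be attained under
additional restrictions on the moments, but they are not sharp in general.
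Sufficient conditions for the strong law in terms of $v$ and $w$ were given by
\citet{Lyons}.

The problem we study is to find the best bound that $v$ and $w$ allow. Under the
regularity conditions of Section \ref{sec:prel}, put
\[
 \theta(t)=\int_1^t\frac{\sqrt{4vw-\dot v^2}}{2v}\,\dd s,\qquad
 K(u)=\begin{cases}\cos 2u,&|u|\leq\pi/4,\\ 0,&\text{otherwise.}\end{cases}
\]
Our main result is that, for every weight $c$ and every $\vare>0$,
\begin{equation}\label{answer}
 \sup_Y\PP\Big(\sup_tc(t)|S_t|\geq\vare\Big)
 =1\wedge\frac1{\vare^2}\int_{\RR}\sup_t\big\{c(t)^2v(t)K(u-\theta(t))\big\}\,\dd u ,
\end{equation}
where $Y$ ranges over the processes with exactly the given $v$ and $w$. The same
formula holds for sums, with a discrete version of $\theta$.

The formula has a geometric meaning. Draw the spiral
$t\mapsto c(t)^2v(t)\ee^{2\ii\theta(t)}$, keep its successive turns on separate
sheets, and join its ends to the origin. The bounds of Whittle and of Birnbaum
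and Marshall are half the length of this curve. The integral in \eqref{answer}
is Cauchy's formula for half the perimeter of its convex hull. Accordingly, our
upper bound is their bound, applied after an optimal enlargement of the weight.
What is new, to our knowledge, is the closed form, the proof that it is sharp
for all moments and weights, and the resulting exact criterion for the strong
law.

The paper is arranged as follows. Section \ref{sec:prel} describes the classes
of processes. Section \ref{sec:finite} solves the problem for finitely many
variables, and Section \ref{sec:main} proves \eqref{answer}. Section
\ref{sec:slln} contains the criterion for the strong law and its consequence for
change-point estimators. In Section \ref{sec:CIR} we return to the CIR model,
where the limit for $\gamma$ turns out to be $1/4$ for the moment inequality and
$1/2$ for the statement \eqref{PSrate} itself. Three lemmata are postponed to
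Section \ref{sec:details}.

\subsection{Notations}

We write $\NN=\{1,2,\dots\}$, $\RR_+=[0,\infty)$, $\RR_{++}=(0,\infty)$ and
$x\wedge y=\min(x,y)$. A dot denotes a time derivative, and $\|\cdot\|$ is the
norm of $L^2(\PP)$. If $\|U\|=\|V\|=1$, then $\angle(U,V)=\arccos\EE(UV)$; this
is a metric on the unit sphere of $L^2(\PP)$. A random sign takes the values
$\pm1$ with equal probabilities. The symbol $\OP(g(T))$ denotes a quantity whose
ratio to $g(T)$ is tight as $T\to\infty$.

The kernel $K$ is a probability density, with distribution function
\[
 F(x)=\tfrac12(1+\sin2x)=\sin^2(x+\pi/4),\qquad|x|\leq\pi/4 .
\]
For functions $r\geq0$ and $\theta$ on a common index set we define
\[
 \Pi(r,\theta)=\int_\RR\sup_t\big\{r(t)K(u-\theta(t))\big\}\,\dd u\in[0,\infty].
\]
On a finite index set, $\Pi$ is continuous in $(r,\theta)$.

\section{Preliminaries}\label{sec:prel}

The time set $\TT$ will be $\NN$ or $\RR_{++}$. A \emph{profile} is a pair of
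functions $v:\TT\to\RR_{++}$ and $w:\TT\to\RR_+$ with the properties below. With
each profile we associate a nondecreasing function $\theta$, with $\theta(1)=0$,
and deterministic signs $e_t$.

\medskip\noindent{\bf Discrete time.} Here $S_k=Y_1+\dots+Y_k$. We require
$v(1)=w(1)$ and
\[
 \varrho_k:=\frac{v(k)+v(k+1)-w(k+1)}{2\sqrt{v(k)v(k+1)}}\in[-1,1],\qquad k\in\NN .
\]
We set $\theta(k+1)-\theta(k)=\arccos|\varrho_k|$ and choose
$e_k\in\{-1,1\}$ with $e_ke_{k+1}\varrho_k=|\varrho_k|$.

\medskip\noindent{\bf Continuous time.} Here $S_t=\int_0^tY_u\,\dd u$. We
require that $v$ is continuously differentiable, $w$ is continuous, and
\[
 v(0+)=0,\qquad \int_0^1\sqrt w\,\dd t<\infty,\qquad \dot v^2\leq4vw .
\]
We set $e_t=1$ and $\theta(t)=\int_1^t\omega(s)\,\dd s$, where $\omega\geq0$ is
determined by
\begin{equation}\label{omega}
 w=\frac{\dot v^2}{4v}+v\omega^2 .
\end{equation}

The conditions $|\varrho_k|\leq1$ and $\dot v^2\leq4vw$ are forced by the
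Cauchy--Schwarz inequality. We denote by $\cY(v,w)$ the class of real processes
$(Y_t)_{t\in\TT}$, on arbitrary probability spaces, such that
\[
 \EE(S_t^2)=v(t),\qquad\EE(Y_t^2)=w(t),\qquad t\in\TT .
\]
In continuous time the trajectories must also be continuous on $\RR_{++}$. We
call $Y$ centered if $\EE(Y_t)=0$ for all $t$. By Lemma \ref{lem:real}, applied
to a single random sign, every class $\cY(v,w)$ has centered members.

The function $\theta$ measures how far the direction of $S_t$ has turned in
$L^2(\PP)$.

\begin{Pro}\label{pro:angle}
If $Y\in\cY(v,w)$ and $U_t=e_tS_t/\sqrt{v(t)}$, then
$\angle(U_s,U_t)\leq\theta(t)-\theta(s)$ for $s\leq t$.
\end{Pro}

\proofbegin
In discrete time $\EE(U_kU_{k+1})=|\varrho_k|$, and the triangle inequality
applies. In continuous time, Fubini's theorem and the identity
$S_t^2-S_s^2=2\int_s^tS_uY_u\,\dd u$ give $\EE(S_tY_t)=\dot v(t)/2$ for almost
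all $t$. Since $\dot U=v^{-1/2}Y-\frac12\dot vv^{-3/2}S$, it follows that
$\|\dot U_t\|=\omega(t)$ for almost all $t$. Minkowski's inequality yields
$\|U_t-U_s\|\leq\theta(t)-\theta(s)$. Now use
$\angle(U,V)=2\arcsin(\|U-V\|/2)$ and apply the triangle inequality along
partitions of $[s,t]$ with mesh tending to zero.
\proofend

\section{Construction of the extremal sequences}\label{sec:finite}

In this section we fix $r_1,\dots,r_n\geq0$ and $\theta_1\leq\dots\leq\theta_n$,
and write
\[
 \Pi=\Pi(r,\theta),\qquad\delta_k=(\theta_{k+1}-\theta_k)\wedge\frac\pi2 .
\]
For $g\in\RR_+^n$, let
\begin{equation}\label{length}
 L(g)=\frac12\Big(g_1+g_n+\sum_{k=1}^{n-1}
 \big|g_{k+1}\ee^{2\ii\theta_{k+1}}-g_k\ee^{2\ii\theta_k}\big|\Big).
\end{equation}
This is half the length of the closed polygon through the origin and the points
$g_k\ee^{2\ii\theta_k}$.

\begin{Thm}\label{thm:finite}
{\rm(i)} If $\|U_k\|=1$ and $|\EE(U_kU_{k+1})|\geq\cos\delta_k$ for all $k$,
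then
\[
 \EE\Big(\max_kr_kU_k^2\Big)\leq\Pi .
\]
{\rm(ii)} There are probability measures $P_1,\dots,P_n$ on $\{1,\dots,n\}$ with
\[
 \sum_j\sqrt{P_k(j)P_{k+1}(j)}=\cos\delta_k\quad(1\leq k<n),\qquad
 \sum_j\max_kr_kP_k(j)=\Pi .
\]
{\rm(iii)} If $\Pi>0$ and $q\in(0,1)$, there are bounded centered random
variables $U_1,\dots,U_n$ with $\|U_k\|=1$, $\EE(U_kU_{k+1})=\cos\delta_k$ and
\[
 \PP\Big(\max_kr_kU_k^2=\Pi/q\Big)=q .
\]
\end{Thm}

\proofbegin
If a gap $\theta_{k+1}-\theta_k$ is at least $\pi/2$, the kernels on its two
sides do not overlap. Shortening it to $\pi/2$ does not change $\Pi$, so we may
assume that $\theta_{k+1}-\theta_k=\delta_k$ for all $k$.

(i) Take any $g\geq r$, and put $Z_k=\sqrt{g_k}\,U_k$ and $Z_0=Z_{n+1}=0$. Then
\[
 2\max_kr_kU_k^2\leq2\max_kZ_k^2\leq\sum_{k=0}^n|Z_{k+1}^2-Z_k^2| .
\]
For $1\leq k<n$, the Cauchy--Schwarz inequality gives
\begin{align*}
 \EE|Z_{k+1}^2-Z_k^2|&\leq\|Z_{k+1}-Z_k\|\,\|Z_{k+1}+Z_k\|\\
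 &\leq\sqrt{(g_k+g_{k+1})^2-4g_kg_{k+1}\cos^2\delta_k}
 =\big|g_{k+1}\ee^{2\ii\theta_{k+1}}-g_k\ee^{2\ii\theta_k}\big| .
\end{align*}
Thus $\EE(\max_kr_kU_k^2)\leq L(g)$. For $g=r$ this is the bound of \citet{BM}.
By Lemma \ref{lem:hull}, the minimum of $L(g)$ over $g\geq r$ is $\Pi$.

(ii) Suppose first that $r_k>0$ and $0<\delta_k<\pi/2$ for all $k$. Take the
numbers $u_0\leq\dots\leq u_n$ of Lemma \ref{lem:hull} and set
\[
 x_k=F(u_k-\theta_k)\quad(1\leq k\leq n),\qquad
 y_k=F(u_k-\theta_{k+1})\quad(0\leq k<n).
\]
Then $y_0=0$, $x_n=1$ and $x_k\geq y_{k-1}$. The measures supplied by Lemma
\ref{lem:glue} satisfy
\[
 \sum_j\sqrt{P_k(j)P_{k+1}(j)}=\sqrt{x_ky_k}+\sqrt{(1-x_k)(1-y_k)}=\cos\delta_k ,
\]
because $F(x)=\sin^2(x+\pi/4)$. Moreover, by \eqref{cells},
\[
 \sum_j\max_kr_kP_k(j)\geq\sum_kr_kP_k(k)=\sum_kr_k(x_k-y_{k-1})=\Pi .
\]
The reverse inequality is (i), applied to $U_k=\sqrt{nP_k(J)}$ with $J$ uniform
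on $\{1,\dots,n\}$. For general $(r,\theta)$, approximate by parameters of the
kind just treated and pass to a convergent subsequence of the measures.

(iii) Extend the measures of (ii) to $\{0,\dots,n\}$ by $P_k(0)=0$, and put
$m(j)=\max_kr_kP_k(j)$. Define a probability measure $\mu$ by
$\mu(j)=qm(j)/\Pi$ where $m(j)>0$, spreading the remaining mass $1-q$ evenly
over the points where $m(j)=0$. Let $J$ have law $\mu$, let $\zeta$ be an
independent random sign, and set
\[
 U_k=\zeta\sqrt{P_k(J)/\mu(J)} .
\]
These variables have the required moments, and $\max_kr_kU_k^2=m(J)/\mu(J)$.
\proofend

\begin{Rem}
The theorem also gives a sharp lower bound for deciding between ordered
hypotheses, such as the possible positions of a change point. Let
$Q_1,\dots,Q_n$ have prior probabilities $r_1,\dots,r_n$ and Hellinger
affinities $\int\sqrt{\dd Q_k\,\dd Q_{k+1}}\geq\cos\delta_k$. Apply (i) to the
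square roots of their densities with respect to a dominating probability
measure. This shows that every decision rule errs with probability at least
$1-\Pi$, and by (ii) this bound cannot be improved. For $n=2$ it is the
classical Bhattacharyya lower bound; see \citet{Kailath}.
\end{Rem}

\section{The optimal maximal inequality}\label{sec:main}

\begin{Thm}\label{thm:main}
Let $(v,w)$ be a profile in discrete or continuous time, let $c:\TT\to\RR_+$ be
any function, and put $r=c^2v$ and $\Pi=\Pi(r,\theta)$. Then
\begin{equation}\label{mainE}
 \sup_{Y\in\cY(v,w)}\EE\Big(\sup_{t\in\TT}c(t)^2S_t^2\Big)=\Pi
\end{equation}
and, for every $\vare>0$,
\begin{equation}\label{mainP}
 \sup_{Y\in\cY(v,w)}\PP\Big(\sup_{t\in\TT}c(t)|S_t|\geq\vare\Big)
 =1\wedge\frac{\Pi}{\vare^2}.
\end{equation}
Both suprema are unchanged if $Y$ is required to be centered. If $\TT=\NN$ and
$c$ has finite support, the first supremum is attained, and so is the second
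when $\Pi<\vare^2$.
\end{Thm}

\proofbegin
Choose finite sets $D_1\subset D_2\subset\dots\subset\TT$ such that the points
$(t,c(t))$ with $t\in\bigcup_nD_n$ are dense in the graph of $c$. In discrete
time take $D_n=\{1,\dots,n\}$. Let $\Pi_n$ be the value of $\Pi(r,\theta)$ for
the index set $D_n$. Since $S$, $v$, $\theta$ and $K$ are continuous, we have
$\max_{D_n}c|S|\uparrow\sup_\TT c|S|$ and, by monotone convergence,
$\Pi_n\uparrow\Pi$.

Proposition \ref{pro:angle} and Theorem \ref{thm:finite}(i) give
$\EE(\max_{D_n}c^2S^2)\leq\Pi_n$. This proves the upper bound in \eqref{mainE},
and Markov's inequality gives the one in \eqref{mainP}.

For the lower bounds we may assume $\Pi>0$. Fix $n$ with $\Pi_n>0$, and fix
$q\in(0,1)$. We claim that, for every $z$ with $0<z<\sqrt{\Pi_n/q}$, there is a
centered $Y\in\cY(v,w)$ such that
\begin{equation}\label{claim}
 \PP\Big(\max_{t\in D_n}c(t)|S_t|\geq z\Big)\geq q .
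\end{equation}
Given the claim, letting $z\uparrow\sqrt{\Pi_n/q}$ shows that the supremum in
\eqref{mainE} is at least $\Pi_n$. Taking $z=\vare$ and letting
$q\uparrow1\wedge(\Pi_n/\vare^2)$ shows that the supremum in \eqref{mainP} is at
least $1\wedge(\Pi_n/\vare^2)$. It then remains to let $n\to\infty$.

In discrete time, take $U_1,\dots,U_n$ from Theorem \ref{thm:finite}(iii). For
$k\geq n$, put
\[
 U_{k+1}=|\varrho_k|U_k+\sqrt{1-\varrho_k^2}\,\zeta_k
\]
with new independent random signs $\zeta_k$. The increments of
$S_k=e_k\sqrt{v(k)}\,U_k$ form a centered member of $\cY(v,w)$. It satisfies
\eqref{claim} even for $z=\sqrt{\Pi_n/q}$. This also proves the statements on
attainment, the second one with $q=\Pi/\vare^2$.

In continuous time, let $D_n=\{t_1<t_2<\dots\}$ and $\eta\in(0,1)$. Apply
Theorem \ref{thm:finite}(iii) to the numbers $r(t_k)$ and $(1-\eta)\theta(t_k)$.
The corresponding constant $\Pi_{n,\eta}$ tends to $\Pi_n$ as $\eta\to0$. Lemma
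\ref{lem:real} turns the resulting variables $U_k$ into a centered
$Y\in\cY(v,w)$ for which, with probability at least $q$,
\[
 \max_{t\in D_n}c(t)|S_t|\geq\sqrt{(1-\eta)\Pi_{n,\eta}/q}
 -\sqrt{2\eta\max\nolimits_{D_n}r}\, .
\]
The right-hand side exceeds $z$ for small $\eta$.
\proofend

The upper bounds hold, with the same proof, for processes with values in a
Euclidean space, if squares are read as squared norms. For regular weights the
constant is easy to evaluate.

\begin{Cor}\label{cor:eval}
Let $\TT=\RR_{++}$. Suppose that $c$ vanishes outside
$[\alpha,\beta]\subset\RR_{++}$ and that $r=c^2v$ is continuous and of bounded
variation on $[\alpha,\beta]$. Then
\[
 0\leq\Pi-\int_\alpha^\beta c^2\sqrt{vw-\dot v^2/4}\;\dd t
 \leq\frac12\Big(r(\alpha)+r(\beta)+\int_\alpha^\beta|\dd r|\Big).
\]
\end{Cor}

\proofbegin
The subtracted integral equals $\int_\alpha^\beta r\,\dd\theta$. At
$u=\theta(t)$ the integrand defining $\Pi$ is at least $r(t)$, which gives the
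first inequality. For the second, restrict $r$ and $\theta$ to a fine partition
of $[\alpha,\beta]$. By Lemma \ref{lem:hull}, the corresponding constant is at
most $L(r)$, and the $k$th term of the sum in \eqref{length} is at most
$|r_{k+1}-r_k|+2r_k\delta_k$. Now refine the partition.
\proofend

\begin{Rem}
When $r$ oscillates, the earlier bounds can lose an arbitrarily large factor.
Let $S_t=\zeta(2+\sin t)$ for $t\geq1$, with a random sign $\zeta$, and let $c$
be the indicator of $[1,T]$. Then $\theta$ is constant on $[1,T]$ and
$\Pi\leq9$, whereas \eqref{KL} and Whittle's bound grow linearly in $T$.
\end{Rem}

\section{The strong law and estimation of the change point}\label{sec:slln}

Let $(v,w)$ be a profile in discrete or continuous time, let $c:\TT\to\RR_+$ be
locally bounded, and put $r=c^2v$. With the convention $\sup\emptyset=0$, define
\[
 R_j=\sup\{r(t):t\geq1,\ j\leq\theta(t)<j+1\},\qquad j=0,1,\dots
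\]

\begin{Thm}\label{thm:slln}
The convergence $c(t)S_t\to0$ as $t\to\infty$ holds almost surely for every
$Y\in\cY(v,w)$ if and only if one of the following holds:

{\rm(i)} $\theta$ is bounded and $r(t)\to0$;

{\rm(ii)} $\theta$ is unbounded and $\sum_jR_j<\infty$.

\noindent If $\theta$ is unbounded and $\sum_jR_j=\infty$, there is a centered
$Y\in\cY(v,w)$ such that $\limsup_{t\to\infty}c(t)S_t=+\infty$ almost surely.
\end{Thm}

\proofbegin
The kernel $K$ is at most $1$ and is supported on an interval of length $\pi/2$.
Hence \eqref{mainE} gives, for $T\geq1$,
\[
 \EE\Big(\sup_{t\geq T}c(t)^2S_t^2\Big)
 \leq\Big(1+\frac\pi2\Big)\sum_j\sup\{r(t):t\geq T,\ j\leq\theta(t)<j+1\}.
\]
Under (i) or (ii) this tends to zero as $T\to\infty$. The supremum on the left
is monotone in $T$, so it tends to zero almost surely.

If $\theta$ is bounded, Proposition \ref{pro:angle} shows that
$e_tS_t/\sqrt{v(t)}$ converges in $L^2(\PP)$ to a variable of norm one. Hence
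$c(t)S_t\to0$ is possible only if $r(t)\to0$.

Finally, let $\theta$ be unbounded and $\sum_jR_j=\infty$. Each $R_j$ is finite,
and the series diverges along some residue class modulo $5$. We can therefore
choose $t_k\uparrow\infty$ with
\[
 r(t_k)>0,\qquad\sum_kr(t_k)=\infty,\qquad\theta(t_{k+1})-\theta(t_k)\geq\pi .
\]
Put $q_k=(1\wedge r(t_k))/\sum_{i\leq k}(1\wedge r(t_i))$. Then $q_k\to0$ and
$r(t_k)/q_k\to\infty$, while $\sum_kq_k=\infty$ by the Abel--Dini theorem. Let
the $U_k$ be independent, equal to $\pm q_k^{-1/2}$ with probability $q_k/2$
each, and zero otherwise. They are orthonormal, so Lemma \ref{lem:real} applies
with $\eta=1/2$. By the Borel--Cantelli lemma, almost surely
$e_{t_k}U_k=q_k^{-1/2}$ for infinitely many $k$. Along these indices,
\[
 c(t_k)S_{t_k}\geq\sqrt{r(t_k)/q_k}\,\big(2^{-1/2}-\sqrt{q_k}\big)\to\infty .
\]
This completes the proof.
\proofend

On either side of a change point, a CUSUM criterion has the form of accumulated
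noise minus a linear drift. The next result says exactly when the profile of the
noise guarantees that the maximizer of such a criterion stays bounded.

\begin{Cor}\label{cor:argmax}
Let $\TT=\RR_{++}$, let $\theta$ be unbounded, and fix $d>0$. Let
$\widehat\tau_T$ be the smallest maximizer of $S_t-d\cdot t$ on $[0,T]$. Then
$\widehat\tau_T=\OP(1)$ for every $Y\in\cY(v,w)$ if and only if
$\sum_jR_j<\infty$ for the weight $c(t)=1/t$. Otherwise,
$\widehat\tau_T\to\infty$ almost surely for some centered $Y\in\cY(v,w)$.
\end{Cor}

\proofbegin
If the series converges, then $S_t-d\cdot t\to-\infty$, so $\widehat\tau_T$ is
eventually constant. If it diverges, the process of Theorem \ref{thm:slln} makes
$S_t-d\cdot t$ unbounded from above.
\proofend

For example, suppose that $w(t)=1$ and $v(t)=t^2(\log t)^{-\lambda}$ for large
$t$, where $\lambda>0$. Then $r(t)=(\log t)^{-\lambda}$ is eventually
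decreasing, and $\omega(t)\sim t^{-1}(\log t)^{\lambda/2}$. The series converges
together with $\int^\infty r\,\dd\theta$, that is, exactly when $\lambda>2$.

\section{The exponent in the Cox--Ingersoll--Ross model}\label{sec:CIR}

Throughout this section $X_0\geq0$ is deterministic. We first let $X$ solve
\eqref{CIR} with constant parameters, and we take for $(v,w)$ the profile of
$X_t-\EE(X_t)$. This is the process to which \citet[Lemma 8.3]{PS} apply
\eqref{KL}.

\begin{Thm}\label{thm:barrier}
Let $(v,w)$ be this profile, and let $\kappa=a\sigma^2/\sqrt{2b^5}$. For every
$\vare>0$, as $T\to\infty$,
\[
 \sup_{Y\in\cY(v,w)}\EE\Big(\sup_{t\leq T}S_t^2\Big)\sim\frac23\kappa T^{3/2},
 \qquad
 \sup_{Y\in\cY(v,w)}\PP\Big(\sup_{t\geq T}\frac{|S_t|}t\geq\vare\Big)
 \sim\frac{2\kappa}{\vare^2\sqrt T}.
\]
For nonincreasing $c$, we have $c(t)S_t\to0$ almost surely for all
$Y\in\cY(v,w)$ if and only if $\int_1^\infty c(t)^2\sqrt t\,\dd t<\infty$. There
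is a centered $Y\in\cY(v,w)$, with trajectories continuous on $\RR_+$, such that
\begin{equation}\label{bad}
 \limsup_{t\to\infty}\frac{S_t}{t^{3/4}\sqrt{\log t}}=\infty
 \qquad\text{almost surely.}
\end{equation}
\end{Thm}

\proofbegin
The variance $w$ of the CIR process is continuous, is positive for $t>0$,
vanishes at $0$, and tends to $w_\infty=a\sigma^2/(2b^2)$. For $s\leq t$, the
covariance of $X_s$ and $X_t$ is $\ee^{-b(t-s)}w(s)$. Hence
\[
 0<\dot v(t)=2\int_0^t\ee^{-b(t-s)}w(s)\,\dd s\to\frac{2w_\infty}b .
\]
It follows that
\[
 v(t)\sim\frac{2w_\infty}b\,t,\qquad
 \sqrt{v(t)w(t)-\dot v(t)^2/4}\sim\kappa\sqrt t,\qquad
 \theta(t)\sim\sqrt{2bt}.
\]
Apply Corollary \ref{cor:eval} to $c=1$ on $(0,T]$ and to $c(t)=1/t$ on
$[T,\infty)$, passing to these intervals by monotone convergence. The error
terms are $\OO(T)$ and $\OO(1/T)$, respectively. Theorem \ref{thm:main} now
gives the two asymptotic formulas.

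Let $s_j=\inf\{t\geq1:\theta(t)\geq j\}$, so that $s_j\sim j^2/(2b)$. For
nonincreasing $c$ and $j\geq1$,
\[
 \int_{s_j}^{s_{j+1}}r\,\dd\theta\leq R_j\leq c(s_j)^2v(s_{j+1})
 \leq\frac{v(s_{j+1})}{v(s_{j-1})}\int_{s_{j-1}}^{s_j}r\,\dd\theta .
\]
The last ratio tends to $1$. Thus $\sum_jR_j$ converges if and only if
$\int_1^\infty c(t)^2\sqrt t\,\dd t$ does, and Theorem \ref{thm:slln} gives the
criterion. The integral diverges if $c(t)=t^{-3/4}(\log t)^{-1/2}$ for large
$t$, which yields \eqref{bad}. Continuity at $0$ follows from the last assertion
of Lemma \ref{lem:real}, since $w(0)=0$.
\proofend

In both asymptotic formulas, \eqref{KL} gives the right order and twice the
right constant. By \eqref{bad}, no inequality based on $v$ and $w$ alone can
prove
\[
 \sup_{1\leq t\leq T}t^{\gamma-1}|S_t|=\OP(1)
\]
for any $\gamma\geq1/4$. So the range $\gamma<1/4$, in which Pap and Szab\'o use
this estimate, is exact for that information.

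The process in \eqref{bad} is not a CIR process. It shares only $v$ and $w$ with
one. By using the equation \eqref{CIR}, we can go further and determine the best
exponent in \eqref{PSrate} itself. Recall that the estimators in
\eqref{residual} solve
\begin{equation}\label{normal}
 \ha T-\hb\int_0^TX_t\,\dd t=X_T-X_0,\qquad
 \ha\int_0^TX_t\,\dd t-\hb\int_0^TX_t^2\,\dd t=\int_0^TX_t\,\dd X_t .
\end{equation}

\begin{Thm}\label{thm:true}
Suppose that $b$ and $\sigma$ are constant, and that $a$ changes from $a'$ to
$a''$ at time $\tau=\rho T$, where $a'>a''>0$ and $\rho\in(0,1)$. Let $\psi$ be
the constant in \eqref{PSrate}. Then
\[
 T^{-1/2}\Big(\sup_{0\leq t\leq T}\hM_t-T\psi\Big)
\]
converges in distribution to a centered normal law with positive variance. In
particular, the expansion in \eqref{PSrate} holds for $\gamma=1/2$ and for no
larger $\gamma$.
\end{Thm}

\proofbegin
Let $m_j'$ and $m_j''$ be the $j$th moments of the two stationary gamma laws,
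and put
\[
 \xi_j'=\frac1\tau\int_0^\tau X_t^j\,\dd t,\qquad
 \xi_j''=\frac1{T-\tau}\int_\tau^TX_t^j\,\dd t,\qquad
 \bar\xi_j=\rho\xi_j'+(1-\rho)\xi_j'' .
\]
We use two known facts \citep[see][Section 2 and (5.1)]{PS}. First,
$\xi_j'\to m_j'$ and $\xi_j''\to m_j''$ in probability for each $j\in\NN$.
Second, each moment of a CIR process with constant parameters is bounded in
time. By comparison with the process that keeps $a=a'$, each moment of $X_t$ is
then bounded uniformly in $t$ and $T$.

On an interval $[s,t]$ inside one regime, with parameter $a$ and stationary
moments $m_j$, It\^o's formula gives
\begin{align}
 b\int_s^t(X_u-m_1)\,\dd u&=\sigma\int_s^tX_u^{1/2}\,\dd W_u-(X_t-X_s),
 \label{ito}\\
 2b\int_s^t(X_u^2-m_2)\,\dd u&=(2a+\sigma^2)\int_s^t(X_u-m_1)\,\dd u
 +2\sigma\int_s^tX_u^{3/2}\,\dd W_u-(X_t^2-X_s^2).\notag
\end{align}
Consider the integrals of $X^{1/2}$ and $X^{3/2}$ against $W$ over $[0,\tau]$
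and over $[\tau,T]$, divided by $\sqrt T$. Their quadratic covariation matrix
converges in probability to the block diagonal matrix with the positive definite
blocks
\[
 \rho\begin{bmatrix}m_1'&m_2'\\ m_2'&m_3'\end{bmatrix},\qquad
 (1-\rho)\begin{bmatrix}m_1''&m_2''\\ m_2''&m_3''\end{bmatrix}.
\]
Write $\xi=(\xi_1',\xi_2',\xi_1'',\xi_2'')$ and let $m$ be its limit. By the
martingale central limit theorem and the two identities above, $\sqrt T(\xi-m)$
has a nonsingular centered normal limit.

We have $2\int_0^TX_t\,\dd X_t=X_T^2-X_0^2-\sigma^2T\bar\xi_1$, so
\eqref{normal} yields
\[
 \hb=\frac{\sigma^2\bar\xi_1}{2(\bar\xi_2-\bar\xi_1^{\,2})}+\OP(T^{-1}),\qquad
 \ha=\hb\bar\xi_1+\OP(T^{-1}).
\]
Consequently,
\[
 \hM_\tau=T\Psi(\xi)+\OP(1),\qquad
 \Psi(\xi):=\rho(1-\rho)(\xi_1'-\xi_1'')
 \frac{\sigma^2\bar\xi_1}{2(\bar\xi_2-\bar\xi_1^{\,2})}.
\]
Since $m_1'>m_1''$, we have $\Psi(m)>0$, and $\partial\Psi/\partial\xi_2'$ does
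not vanish at $m$. By the delta method, $T^{-1/2}(\hM_\tau-T\Psi(m))$ has a
centered normal limit with positive variance.

It remains to compare $\hM_\tau$ with the supremum. Put
$M_t=\sigma\int_0^tX_u^{1/2}\,\dd W_u$. By \eqref{ito},
\[
 \hM_t-\hM_\tau=(\hb m_1-\ha)(t-\tau)
 +\Big(1-\frac{\hb}b\Big)(X_t-X_\tau)+\frac{\hb}b(M_t-M_\tau),
\]
where $m_1=m_1'$ for $t\leq\tau$ and $m_1=m_1''$ for $t>\tau$. The two slopes
converge in probability to $\Psi(m)/\rho$ and $-\Psi(m)/(1-\rho)$. Hence, with
probability tending to one, the first term is at most $-\Psi(m)|t-\tau|$ for all
$t$.

The Burkholder--Davis--Gundy inequality bounds $\EE(\sup_{[k,k+1]}X^4)$
uniformly in $k$ and $T$, so $\sup_{[0,T]}X=\OP(T^{1/4})$. By Doob's inequality,
the supremum of $|M_t-M_\tau|$ is $\OP(T^{1/2})$ over $[0,T]$, and
$\OP(T^{3/8})$ over $|t-\tau|\leq T^{3/4}$. Thus, with probability tending to
one, the maximum of $\hM$ is attained in the latter interval, and
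\[
 \sup_{0\leq t\leq T}\hM_t-\hM_\tau=\OP(T^{3/8}).
\]
In particular $T^{-1}\sup_t\hM_t\to\Psi(m)$ in probability, so $\Psi(m)=\psi$,
and the theorem follows.
\proofend

\section{Details of the proofs}\label{sec:details}

The three lemmata below do not depend on the preceding theorems. The first one
identifies the shortest polygon around the given points; $L$ is defined in
\eqref{length}.

\begin{Lem}\label{lem:hull}
Let $r_1,\dots,r_n\geq0$ and $\delta_k=\theta_{k+1}-\theta_k\in[0,\pi/2]$. Then
\[
 \min_{g\geq r}L(g)=\Pi(r,\theta).
\]
If $r_k>0$ and $0<\delta_k<\pi/2$ for all $k$, then there are numbers
\[
 \theta_1-\frac\pi4=u_0\leq u_1\leq\dots\leq u_n=\theta_n+\frac\pi4 ,
\]
with $\theta_{k+1}-\pi/4<u_k<\theta_k+\pi/4$ for $1\leq k<n$, such that
\begin{equation}\label{cells}
 \Pi(r,\theta)=\sum_{k=1}^nr_k\big(F(u_k-\theta_k)-F(u_{k-1}-\theta_k)\big).
\end{equation}
\end{Lem}

\proofbegin
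We have $\max_kg_k\leq L(g)\leq\sum_kg_k$. Thus the minimum exists, and it can
be taken over $g=r+h$ with $h$ in a compact set that is locally independent of
$(r,\theta)$. It is therefore continuous in $(r,\theta)$, as is $\Pi$. So it
suffices to treat the case $r_k>0$, $0<\delta_k<\pi/2$.

Let $g$ be a minimizer, and put $f_k(u)=g_kK(u-\theta_k)$. On the interval
$(\theta_{k+1}-\pi/4,\theta_k+\pi/4)$, the ratio
\[
 \frac{f_{k+1}(u)}{f_k(u)}
 =\frac{g_{k+1}}{g_k}\big(\cos2\delta_k+\sin2\delta_k\tan2(u-\theta_k)\big)
\]
increases from $0$ to $\infty$. Let $u_k$ be the point where it equals $1$. To
the left of the interval $f_{k+1}$ vanishes, and to the right of it $f_k$
vanishes. Hence
\begin{equation}\label{cross}
 f_k\geq f_{k+1}\ \text{ on }(-\infty,u_k],\qquad
 f_k\leq f_{k+1}\ \text{ on }[u_k,\infty).
\end{equation}

Put $z_k=g_{k+1}\ee^{2\ii\theta_{k+1}}-g_k\ee^{2\ii\theta_k}$. The number
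$\ee^{-2\ii u_k}z_k$ has real part $f_{k+1}(u_k)-f_k(u_k)=0$ and imaginary part
\[
 f_k(u_k)\big(\tan2(\theta_{k+1}-u_k)-\tan2(\theta_k-u_k)\big)>0 .
\]
So $z_k\neq0$, and the differential of $|z_k|$ is
$\operatorname{Im}(\ee^{-2\ii u_k}\,\dd z_k)$. That is,
\[
 \frac{\partial|z_k|}{\partial g_k}=\sin2(u_k-\theta_k),\qquad
 \frac{\partial|z_k|}{\partial g_{k+1}}=-\sin2(u_k-\theta_{k+1}).
\]
With $u_0$ and $u_n$ as in the statement, we obtain, for all $1\leq k\leq n$,
\[
 p_k:=\frac{\partial L}{\partial g_k}
 =F(u_k-\theta_k)-F(u_{k-1}-\theta_k)=\int_{u_{k-1}}^{u_k}K(u-\theta_k)\,\dd u .
\]

Minimality of $g$ implies that $p_k\geq0$, and that $p_k=0$ whenever $g_k>r_k$.
Since $F$ is strictly increasing on $[-\pi/4,\pi/4]$, we get
$u_0\leq\dots\leq u_n$. By \eqref{cross}, $f_k=\max_jf_j$ on $[u_{k-1},u_k]$,
and all the $f_j$ vanish outside $[u_0,u_n]$. Therefore
\[
 \Pi(r,\theta)\leq\Pi(g,\theta)=\sum_kg_kp_k=\sum_kr_kp_k
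 =\sum_k\int_{u_{k-1}}^{u_k}r_kK(u-\theta_k)\,\dd u\leq\Pi(r,\theta).
\]
Equality holds throughout, which proves \eqref{cells}. Finally, $L$ is
homogeneous of degree one, so Euler's identity gives
$L(g)=\sum_kg_kp_k=\Pi(r,\theta)$.
\proofend

The second lemma builds a chain of measures in which two neighbors differ only
in the masses they give to two complementary sets.

\begin{Lem}\label{lem:glue}
Let $x_1,\dots,x_n$ and $y_0,\dots,y_{n-1}$ lie in $[0,1]$, with $y_0=0$,
$x_n=1$ and $p_k:=x_k-y_{k-1}\geq0$. Then there are probability measures
$P_1,\dots,P_n$ on $\{1,\dots,n\}$ such that $P_k(k)=p_k$ and, for $1\leq k<n$,
\[
 P_k=x_kA_k+(1-x_k)B_k,\qquad P_{k+1}=y_kA_k+(1-y_k)B_k ,
\]
where $A_k$ and $B_k$ are probability measures on $\{1,\dots,k\}$ and
$\{k+1,\dots,n\}$, respectively.
\end{Lem}

\proofbegin
Let $\Delta_k$ be the unit mass at $k$. Define $A_1,\dots,A_n$ by forward
recursion, and $B_{n-1},\dots,B_0$ by backward recursion, from
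\[
 x_kA_k=y_{k-1}A_{k-1}+p_k\Delta_k,\qquad
 (1-y_{k-1})B_{k-1}=p_k\Delta_k+(1-x_k)B_k .
\]
The terms containing $A_0$ and $B_n$ have coefficient zero. In each equation the
two sides have the same total mass; if this mass is zero, take $\Delta_k$ for
the measure being defined. Then
\[
 P_k=y_{k-1}A_{k-1}+p_k\Delta_k+(1-x_k)B_k
\]
has the stated properties.
\proofend

The last lemma embeds a given sequence in a process that has exactly the
prescribed profile.

\begin{Lem}\label{lem:real}
Let $(v,w)$ be a profile and let $\eta\in(0,1)$, with $\eta=1/2$ if $\TT=\NN$.
Let $t_1<t_2<\dots$ be a finite or unbounded sequence in $\TT$. Suppose that
each $U_k$ is a bounded centered random variable of norm one, and that
\[
 \delta_k:=\angle(U_k,U_{k+1})
 \leq\frac\pi2\wedge\big[(1-\eta)\big(\theta(t_{k+1})-\theta(t_k)\big)\big].
\]
Then, on an extension of the probability space, there is a centered
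$Y\in\cY(v,w)$ with
\[
 \bigg|\frac{e_{t_k}S_{t_k}}{\sqrt{v(t_k)}}-\sqrt{1-\eta}\,U_k\bigg|
 \leq\sqrt{2\eta}\qquad\text{for all }k .
\]
In continuous time, $|Y_t|\leq C\sqrt{w(t)}$ for $t\leq t_1$, with a constant
$C$.
\end{Lem}

\proofbegin
We first join the $U_k$ by arcs of great circles. Choose a continuously
differentiable function $\chi$ on $[0,1]$ with
\[
 \chi(0)=0,\quad\chi(1)=1,\quad\chi'(0)=\chi'(1)=0,\quad
 0\leq\chi'\leq(1-\eta)^{-1}.
\]
If $\delta_k>0$, write $U_{k+1}=U_k\cos\delta_k+U_k^\perp\sin\delta_k$, so that
$U_k$ and $U_k^\perp$ are orthonormal, bounded and centered. For
$t_k\leq t\leq t_{k+1}$, set
\[
 V_t=U_k\cos s_k(t)+U_k^\perp\sin s_k(t),\qquad
 s_k(t)=\delta_k\,\chi\bigg(\frac{\theta(t)-\theta(t_k)}
 {\theta(t_{k+1})-\theta(t_k)}\bigg).
\]
If $\delta_k=0$, set $V_t=U_k$ on this interval. Keep $V$ constant before $t_1$,
and after the last $t_k$ if there is one. Then $V_t$ is centered, $\|V_t\|=1$
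and $V_{t_k}=U_k$. The increments of $s_k$ do not exceed those of $\theta$.

The missing speed is supplied by an independent rotation. Let $\Phi$ be uniform
on $[0,2\pi]$ and independent of $V$. For a deterministic function $\varphi$, to
be chosen below, set
\[
 Z_t=\sqrt{1-\eta}\,V_t+\sqrt{2\eta}\,\cos(\Phi+\varphi(t)),\qquad
 S_t=e_t\sqrt{v(t)}\,Z_t .
\]
Then $S_t$ is centered, $\EE(S_t^2)=v(t)$, and the required approximation at the
points $t_k$ holds.

In continuous time, $V$ has continuously differentiable trajectories, and
$\lambda(t)=\|\dot V_t\|$ is continuous and at most $\omega(t)$. Take
\[
 \varphi(t)=\int_1^t\sqrt{\big(\omega(s)^2-(1-\eta)\lambda(s)^2\big)/\eta}\;\dd s .
\]
Then $\EE(Z_t\dot Z_t)=0$ and
$\|\dot Z_t\|^2=(1-\eta)\lambda(t)^2+\eta\dot\varphi(t)^2=\omega(t)^2$. The
process $Y=\dot S$ is centered and has continuous trajectories, and
$\EE(Y_t^2)=w(t)$ by \eqref{omega}. For $t\leq t_1$, the variables $Z_t$ are
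uniformly bounded and $|\dot Z_t|\leq\sqrt2\,\omega(t)$. Hence \eqref{omega}
gives $|Y_t|\leq C\sqrt{w(t)}$ there. As $S_{0+}=0$, we have
$S_t=\int_0^tY_u\,\dd u$.

In discrete time, $\angle(V_t,V_{t+1})\leq\theta(t+1)-\theta(t)$, so
$|\varrho_t|\leq\EE(V_tV_{t+1})\leq1$. We can therefore choose $\varphi$ with
\[
 \cos\big(\varphi(t+1)-\varphi(t)\big)=2|\varrho_t|-\EE(V_tV_{t+1})\in[-1,1].
\]
Since $\eta=1/2$, this gives $\EE(Z_tZ_{t+1})=|\varrho_t|$. The increments of
$S$, with $S_0=0$, then have the second moments $w(t)$.
\proofend

\end{document}
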